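# How Much Does Inherited State Cost? Sharp Policy Regret under Bounded Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that reselects its prompt and adapter during deployment inherits state from its earlier choices. Suppose this state lasts at most $m$ rounds and every candidate's own-history loss is revealed. Kim et al. (2026) bound the policy regret by $\sqrt{(1+8m)TC/2}$, where $C$ is the comparator's divergence from a prior. We determine the leading term of the minimax regret under the same assumptions, for any pair of text and parameter horizons, as the number of rounds and then the number of candidates grow. It is governed by the largest variance of a random loss table on which switching is useless. Finite convex programs approximate this quantity from both sides with an explicit relative error, and their duals give a selector that attains it. We also show that a simple optimistic selector replaces $1+8m$ by $1+20m/11$, up to lower-order terms. For equal horizons, its leading term is within 9% of the minimax value. For every $m\ge1$, it is smaller than any bound obtainable by charging $m$ per switch.

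## 1 Introduction

An assistant that writes database queries over a long dialogue may change its prompt or adapter between turns. The queries it has already written remain in its context. For several turns, the new configuration therefore works on material produced by the old one.

Kim et al. (2026) model this situation by letting text affect the loss for $m_Z$ rounds after replacement, and parameters for $m_W$ rounds. Put $m=\max\{m_Z,m_W\}$. Their main guarantee (Theorem 2 there) states that lazy exponential weights (EW) with prior $\mu$ and rate $\eta>0$ satisfies

$$R_T^{\rm pol}(Q)\le C_Q/\eta+\eta\,[\,T/8+m(T-1)\,],\qquad C_Q=\operatorname{KL}(Q\,\|\,\mu),\tag{1}$$

for every comparator distribution $Q$. *What is the smallest regret that these assumptions allow?*

The proof of (1) treats inherited state as a fee of $m$ per switch. Losses are capped at one, however, so a switch forfeits only what the new configuration would have earned in the next $m$ rounds. Switching to a recent winner is most expensive when recent winners keep winning, and a selector can profit from that same persistence. The minimax regret reflects the balance between these effects, which a fixed fee does not capture.

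The paper makes three contributions.

- *An explicit improvement.* Giving the last $m$ rounds weight $12/11$ in maximally coupled EW lowers the state coefficient in (1) from $m$ to $5m/22$; see Section 3.
- *The minimax leading term.* We characterize it for all $(m_Z,m_W)$ and attain it with a bound that holds for arbitrary priors; see Section 4.
- *Estimates and adaptation.* We bound the minimax constant in closed form and remove comparator-dependent tuning; see Section 5.

## 2 Configurations, Comparators, and Clean Rounds

**Configurations and Feedback.** A configuration $a=(z,w)$ lies in a measurable subset $\mathcal A$ of a product of two standard Borel spaces. In round $t\le T$, the selector deploys $A_t=(z_t,w_t)$. We keep both assumptions of Kim et al. (2026).

**Assumption 1 (Bounded influence).** *The round-$t$ loss is $\ell_t=f_t(z_{t-m_Z:t};w_{t-m_W:t})\in[0,1]$, with windows truncated at round one. The measurable functions $f_t$ do not depend on the selector's coins.*

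**Assumption 2 (Diagonal feedback).** *After round $t$, the selector observes the function $d_t$, where $d_t(a)$ is the value of $f_t$ on the history that repeats $a$.*

Exchanging the coordinates if necessary, assume $m_Z\le m_W=m<T$.

**Comparators and Complexity.** Write $qh=\int h\,dq$. Policy regret is $R_T^{\rm pol}(Q)=\mathbb E\sum_t\ell_t-\sum_tQd_t$. With $Q^W$ and $\mu^W$ denoting parameter marginals, the chain rule gives $C_Q=C_W+C_Z$, where

$$C_W=\operatorname{KL}(Q^W\|\mu^W),\qquad C_Z=\int\operatorname{KL}\big(Q(\cdot|w)\,\|\,\mu(\cdot|w)\big)\,dQ^W(w).$$

For a Cartesian family of $K_W$ adapters and $K_Z$ prompts, let $V_T(K_W,K_Z)$ be the minimax expected policy regret against the best fixed pair.

**Clean Rounds.** Put $g_t=1-d_t$. Call a round *clean* if both coordinate windows are constant. Thus a change of coordinate $e$ between rounds $t$ and $t+1$ *spoils* rounds $t+1,\dots,t+m_e$. The *clean gain* of a path is the sum of $g_t(A_t)$ over its clean rounds. Since $\ell_t\le1$,

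$$R_T^{\rm pol}(Q)\le\sum_tQg_t-\mathbb E[\text{clean gain}].\tag{2}$$

Equality holds when every spoiled round has loss one, which Assumption 1 permits for any diagonal losses. All our bounds are proved for the right side of (2). Proofs are collected in Appendix A.

## 3 Optimistic Selection and State Effects

**Optimistic Lazy Exponential Weights.** Set $g_t=0$ for $t\notin\{1,\dots,T\}$ and define

$$p_t(da)\propto\exp\Big(\eta\sum_{r<t}g_r(a)+\frac\eta{11}\sum_{r=t-m}^{t-1}g_r(a)\Big)\mu(da).$$

Draw $A_1\sim\mu$. After round $t$, keep $A_t$ with probability $\min\{1,(dp_{t+1}/dp_t)(A_t)\}$. Otherwise draw from the normalized positive part of $p_{t+1}-p_t$. This is the usual maximal coupling, so $A_t\sim p_t$.

**Theorem 1 (Optimistic policy regret).** *There is an absolute constant $c_0$ such that, under Assumptions 1–2, for every $\eta>0$ and every $Q$,*

$$R_T^{\rm pol}(Q)\le\frac{C_Q}\eta+\eta(T+m)\Big(\frac18+\frac{5m}{22}\Big)+c_0\eta^2(1+m)^2T.$$

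*For $0<C_Q<\infty$, balancing the first two terms gives*

$$R_T^{\rm pol}(Q)\le\sqrt{\Big(1+\frac{20m}{11}\Big)\frac{(T+m)C_Q}2}+8c_0(1+m)C_Q.$$

The last term is negligible once $T\gg(1+m)C_Q$, which is also the range in which (1) is $o(T)$.

**Comparison with a Switching Fee.** An analysis that charges $m$ per switch cannot bring the factor $1+8m$ below $1+2m$. To see this, give $K$ candidates independent, symmetric, $\{0,1\}$-valued Markov gains with one-step correlation $m/(m+1)$. For each candidate, $\sum_{r\le t}(g_r-\frac12)+mg_t$ is a martingale. A switch increases $mg_t(A_t)$ by at most the fee, so expected gain net of fees is at most $T/2+m$.

Each candidate's total has asymptotic variance $(1+2m)T/4$. By the central limit theorem, the best total exceeds $T/2$ by $(1+o(1))\sqrt{(1+2m)T\log K/2}$ in expectation, as $T$ and then $K$ grow. This variance adjustment is familiar from option replication (Boyle and Vorst, 1992; Kusuoka, 1995). Theorem 1 goes below it for every $m\ge1$.

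## 4 Stable Tables and Minimax Policy Regret

Fix integers $N\ge2$ and $L>m$. A *table* is a binary array $g_t(i,j)$ with columns $t\le L$ and rows $(i,j)\in[N]^2$. The group index $i$ has horizon $m_W$, and the index $j$ has horizon $m_Z$. Let $G_{ij}$ be a row total, $\bar G_i$ its average over $j$, and $\bar G$ its overall average. The between-group and within-group variances are

$$X=\frac1N\sum_i(\bar G_i-\bar G)^2,\qquad Y=\frac1{N^2}\sum_{i,j}(G_{ij}-\bar G_i)^2.$$

A *rule* $\pi$ selects a row in each round as a deterministic function of the earlier columns. Its advantage $\operatorname{Adv}_\pi$ is its clean gain minus $\bar G$.

**Definition 1 (Stable law).** *A distribution on tables is stable if $\mathbb E\operatorname{Adv}_\pi\le0$ for every rule. For $c_W,c_Z\ge0$, put*

$$B_{N,L}(c_W,c_Z)=\max_{\text{stable laws}}\left\{\sqrt{\frac{2c_W\,\mathbb EX}L}+\sqrt{\frac{2c_Z\,\mathbb EY}L}\right\},\qquad B=\sup_{N,L}B_{N,L}.$$

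The stable laws form a polytope, which contains the law of independent fair bits. Thus $B_{N,L}$ is the value of a finite convex program whose size does not depend on $T$, $\mathcal A$, or $\mu$. Both $B_{N,L}$ and $B$ are monotone, subadditive, and homogeneous of degree $1/2$. Write

$$\alpha=\frac N{N-1}\cdot\frac L{L-m}.$$

**Dual Weights.** For rates $\eta=(\eta_W,\eta_Z)$, let $\Lambda(\eta)$ be the maximum of $\frac N{2(N-1)}\mathbb E[\eta_WX+\eta_ZY]$ over stable laws. Linear programming duality supplies weights $\nu_\pi\ge0$ such that, on every table,

$$\sum_\pi\nu_\pi\operatorname{Adv}_\pi\ \ge\ \frac N{2(N-1)}(\eta_WX+\eta_ZY)-\Lambda(\eta).\tag{3}$$

Any variance above the stable maximum can therefore be converted into gain. For small rates, the weights can be chosen with sum at most one.

**The Block Selector.** For a bounded function $H$ on $\mathcal A$, put $\phi_H(w)=\eta_Z^{-1}\log\int e^{\eta_ZH(z,w)}\mu(dz|w)$. The nested EW distribution $q_H$ is defined by

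$$q_H^W(dw)\propto e^{\eta_W\phi_H(w)}\mu^W(dw),\qquad q_H(dz|w)\propto e^{\eta_ZH(z,w)}\mu(dz|w).$$

Use blocks of $n=L-m$ rounds. Each block starts at a configuration with law $q=q_H$, where $H$ is the total gain function of the earlier blocks.

1. With probability $1-\sum_\pi\nu_\pi$, hold this configuration throughout the block.
2. With probability $\nu_\pi$, run $\pi$ on a sampled array $(z_{ij},w_i)$. Place the current configuration in the first row that $\pi$ selects. Draw the other $w_i$ from $q^W$ and the other $z_{ij}$ from $q(\cdot|w_i)$, independently. After each round, give $\pi$ independent Bernoulli entries with means $g_t(z_{ij},w_i)$.
3. At the end of the block, move to the updated nested distribution by the coupling in Lemma 3.

**Theorem 2 (Sharp prior-complexity bound).** *There is a constant $\Gamma$, depending only on $(N,L,m_Z,m_W)$, with the following property. For every configuration space, prior, horizon $T$, and budgets $c_W,c_Z>0$, some selector satisfies*

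$$R_T^{\rm pol}(Q)\le\sqrt{\alpha T}\,B_{N,L}(c_W,c_Z)+\Gamma(1+c_W+c_Z)$$

*for all losses obeying Assumptions 1–2 and all $Q$ with $C_W\le c_W$ and $C_Z\le c_Z$.*

Let $\gamma_K$ be the expected maximum of $K$ independent standard Gaussians. Recall that $\gamma_K^2/2\sim\log K$.

**Theorem 3 (Minimax leading term).** *For all $K_W,K_Z\ge1$,*

$$B\Big(\frac{\gamma_{K_W}^2}2,\frac{\gamma_{K_Z}^2}2\Big)\le\liminf_{T\to\infty}\frac{V_T}{\sqrt T}\le\limsup_{T\to\infty}\frac{V_T}{\sqrt T}\le B(\log K_W,\log K_Z).$$

*Hence $V_T=(1+o(1))\sqrt T\,B(\log K_W,\log K_Z)$ as $T\to\infty$ and then $K_W,K_Z\to\infty$. Moreover, every $N\ge2$ and $L>m$ satisfy*

$$B_{N,L}\le B\le\sqrt\alpha\,B_{N,L}.\tag{4}$$

By (4), one program with $N=O(1/\varepsilon)$ and $L=O((1+m)/\varepsilon)$ determines the minimax constant to relative error $\varepsilon$.

## 5 Explicit Estimates and Extensions

For an integer $h\ge0$, define

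$$\underline\kappa_h=\max_{0<\beta<1}4\beta(1-\beta)(1+h+h\beta)\ \ge\ 1+3h/2.$$

**Proposition 1 (Size of the minimax constant).** *For all horizons,*

$$\tfrac12\big(\underline\kappa_{m_W}c_W+\underline\kappa_{m_Z}c_Z\big)\le B(c_W,c_Z)^2\le\tfrac58\big((1+2m_W)c_W+(1+2m_Z)c_Z\big).$$

*If $m_Z=m_W=m$, then $B^2=\kappa_m(c_W+c_Z)/2$ for a constant satisfying $\underline\kappa_m\le\kappa_m\le1+20m/11$.*

Taking $\beta=1/\sqrt3$ gives $\underline\kappa_m\ge0.976+1.539m$. For equal horizons, the leading term of Theorem 1 is therefore at most $1.09$ times the minimax one. The coefficients of $\sqrt{T\log K}$ for $K$ candidates compare as follows.

| | $m=1$ | $m=4$ | large $m$ |
|---|---|---|---|
| Kim et al. (2026) | 2.121 | 4.062 | $2\sqrt m$ |
| Theorem 1 | 1.187 | 2.034 | $0.953\sqrt m$ |
| Lower bound | 1.123 | 1.889 | $0.877\sqrt m$ |

With unequal horizons, each coordinate's complexity is weighted only by its own horizon. For $m_Z=0$, $C_W=1$, and $C_Z=m$, the leading term has order $\sqrt{mT}$, whereas (1) gives order $m\sqrt T$.

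**Corollary 1 (No comparator-dependent tuning).** *For every $\varepsilon>0$, there is $\Gamma'=\Gamma'(\varepsilon,m_Z,m_W)$ such that, given $\mu$ and $T$, one selector satisfies*

$$R_T^{\rm pol}(Q)\le(1+\varepsilon)\sqrt T\,B(C_W,C_Z)+\Gamma'\big(\sqrt T\log(2+C_Q)+C_Q\big)$$

*simultaneously for all $Q$ with $C_Q<\infty$.*

## 6 Related Work

**Memory and Limited Switching.** Policy regret was studied by Arora et al. (2012). Square-root rates with counterfactual feedback follow from lazy selection (Kalai and Vempala, 2005; Geulen et al., 2010; Anava et al., 2015). Kim et al. (2026) give the prior-dependent, two-coordinate version (1), which is the closest result to ours. For switching fees, Altschuler and Talwar (2018) obtain high-probability bounds, Zhang et al. (2022) obtain comparator-adaptive bounds, and Jacobsen et al. (2026) treat time-varying fees on intervals. Azimzadeh and Bayraktar (2026) derive continuum limits for switching fees against an adaptive adversary. None of these works identifies the minimax constant under bounded influence.

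**Duality and Sharp Constants.** For $m=0$, Theorem 3 and Proposition 1 recover the value $\sqrt{T\log K/2}$ of Cesa-Bianchi et al. (1997), whose Gaussian lower-bound argument we follow. Minimax duality for regret is developed by Abernethy et al. (2009). Stable laws are modeled on the consistent price systems of finance. In particular, the idea that a friction acts through the largest variance compatible with no arbitrage comes from Kusuoka (1995). Here the friction depends on future losses, and the candidate space is arbitrary.

**Algorithmic Ingredients.** Optimistic updates are due to Chiang et al. (2012) and Rakhlin and Sridharan (2013). Nested EW appears in Martin et al. (2022), and hierarchical weights control movement in Koren et al. (2017). Our additions are the use of optimism to offset inherited state, the finite program behind (3), and the argument that joins blocks without loss at leading order.

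## 7 Conclusion

Under bounded influence and diagonal feedback, the leading term of minimax policy regret is set by the most variable tables on which holding a configuration is optimal. This term can be computed to any accuracy and approached by a block selector. For equal positive horizons, it is strictly smaller than a switching-fee analysis allows, and a small amount of optimism comes within 9% of it.

## A Proofs

### A.1 Optimistic Selection and State Effects

For a probability measure $q$ and $[0,1]$-valued functions $g,g'$, define

$$\mathsf a=(1-qg)\,q(gg'),\qquad\mathsf c=\operatorname{Cov}_q(g,g'),\qquad\mathsf e=q\big|g'-g-q(g'-g)\big|.$$

**Lemma 1 (Two-round inequality).** $\ 11\mathsf a-\mathsf c+\mathsf e+\frac52(qg-qg')\le\frac52$.

*Proof.* Replace $g,g'$ by conditionally independent Bernoulli variables with these means. This can only increase $\mathsf e$, by Jensen's inequality, and it preserves the other terms. We may thus assume both functions are binary.

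Put $b=qg$, $a=1-b$, $x=q\{g=0,g'=1\}\le a$, and $y=q\{g=1,g'=0\}\le b$. Then

$$\mathsf a=a(b-y),\qquad\mathsf c=a(b-y)-bx,\qquad\mathsf e=2\max\{x,y\}(1-|x-y|).$$

Let $F$ be the left side of the claim minus $5/2$.

Suppose $x\le y$, and put $s=1-y\in[a,1]$. Substitution gives

$$F=10a(s-a)-s/2-2s^2+x(1/2-a-2s).$$

This expression is affine in $x\in[0,a]$. At $x=0$, it is at most $(s^2-s)/2\le0$, because $a(s-a)\le s^2/4$. At $x=a$, it equals $(a-s)/2-2(s-2a)^2-3a^2\le0$.

Suppose instead that $\delta=x-y\ge0$, and put $v=b-1/2$. Then

$$F=-10v^2+y(11v-5/2)+\delta v-2x\delta.$$

Here $y\le1/2$, so $y(11v-5/2)\le(11v/2-5/4)_+\le7v^2$. Also $\delta v-2x\delta\le\delta v-2\delta^2\le v^2/8$. Hence $F\le0$. ∎

*Proof of Theorem 1.* Put $M=m+1$. We may assume $\eta M\le1$, since regret is at most $T$ and we can take $c_0\ge1$. Implied constants in this proof are absolute.

For every integer $t$, let $q_t\propto e^{\eta\sum_{r<t}g_r}\mu$. The standard EW bound (Kim et al., 2026, Theorem 1) is

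$$\sum_t(Qg_t-q_tg_t)\le C_Q/\eta+\eta T/8.\tag{5}$$

For $0\le u\le m$, let $\mathsf a_{t,u},\mathsf c_{t,u},\mathsf e_{t,u}$ be the three quantities above, evaluated at $(q_t,g_t,g_{t+u})$. They vanish unless $1-m\le t\le T$. Sums over $(t,u)$ below cover this range of $t$ and $1\le u\le m$.

If $|r-t|\le M$, then $p_r$ and $q_r$ have log-density $O(\eta M)$ with respect to $q_t$. Substituting either for $q_t$ thus changes $\mathsf a$, $\mathsf c$, $\mathsf e$, or the mean of a gain by $O(\eta M)$.

*Gain from optimism.* The measure $p_t$ is an exponential tilt of $q_t$ by a function of size at most $\eta M$. Expanding to first order and changing measures as above gives

$$p_tg_t=q_tg_t+\frac\eta{11}\sum_{u=1}^m\mathsf c_{t-u,u}+O(\eta^2M^2).\tag{6}$$

*Forfeited gain.* Assign each spoiled round to the most recent switch. The configuration deployed in that round is the one entered at that switch. The expected forfeited gain is therefore at most

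$$\sum_{t=1}^{T-1}\sum_{u=1}^m\int g_{t+u}\,d(p_{t+1}-p_t)_+.$$

With $\Delta_t=g_t-g_{t-m}$, we have

$$\frac{dp_{t+1}}{dp_t}-1=\eta(g_t-p_tg_t)+\frac\eta{11}(\Delta_t-p_t\Delta_t)+O(\eta^2).$$

For the first term, use $(g-b)_+\le(1-b)g$ on $[0,1]^2$. For the second, use $g_{t+u}\le1$ and the fact that the positive part of a centered variable carries half its absolute mean. The forfeited gain is at most

$$\eta\sum_{t,u}\mathsf a_{t,u}+\frac{\eta m}{22}\sum_t\mathsf e_{t,m}+O(\eta^2M^2T).\tag{7}$$

The triangle inequality gives $\mathsf e_{t,m}\le\mathsf e_{t,u}+\mathsf e_{t+u,m-u}+O(\eta M)$. Summing over $(t,u)$ and using $\mathsf e_{t,0}=0$ yields

$$m\sum_t\mathsf e_{t,m}\le2\sum_{t,u}\mathsf e_{t,u}+O(\eta M^2T).\tag{8}$$

*Combining the terms.* Equations (2) and (5)–(8) give

$$R_T^{\rm pol}(Q)\le\frac{C_Q}\eta+\frac{\eta T}8+\frac\eta{11}\sum_{t,u}(11\mathsf a_{t,u}-\mathsf c_{t,u}+\mathsf e_{t,u})+O(\eta^2M^2T).$$

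By Lemma 1, each summand is at most $\frac52+\frac52(q_{t+u}g_{t+u}-q_tg_t)+O(\eta M)$. For fixed $u$, the middle term sums to zero over $t$. There are $m(T+m)$ summands, which proves the first bound. The second follows with $\eta^2=8C_Q/[(1+20m/11)(T+m)]$. ∎

### A.2 Stable Tables and Minimax Policy Regret

Put $\bar\eta=\max\{\eta_W,\eta_Z\}$ and $\Phi(H)=\eta_W^{-1}\log\int e^{\eta_W\phi_H}d\mu^W$, so that $\Phi(0)=0$.

**Lemma 2 (Nested potential).** *Every $Q$ satisfies $\Phi(H)\ge QH-C_W/\eta_W-C_Z/\eta_Z$. If $0\le G\le L$ and $q=q_H$, then*

$$qG\le\Phi(H+G)-\Phi(H)\le qG+\tfrac12(\eta_Wv_W+\eta_Zv_Z)+\bar\eta^2L^3,$$

*where $v_W=\operatorname{Var}_q(\mathbb E_q[G|w])$ and $v_Z=\mathbb E_q\operatorname{Var}_q(G|w)$.*

*Proof.* The first claim is the Gibbs variational inequality, applied once to each coordinate.

For the second, put $k(w)=\eta_Z^{-1}\log\mathbb E_q[e^{\eta_ZG}|w]\in[0,L]$. Then $\Phi(H+G)-\Phi(H)=\eta_W^{-1}\log\mathbb E_qe^{\eta_Wk}$, and Jensen's inequality gives the lower bound.

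A variable $\xi\in[0,L]$ has third central moment at most $L^3$ under every tilt. Taylor's theorem therefore gives

$$\eta^{-1}\log\mathbb Ee^{\eta\xi}\le\mathbb E\xi+\tfrac\eta2\operatorname{Var}\xi+\eta^2L^3/6.$$

Apply this at both levels. Hoeffding's lemma gives $0\le k-\mathbb E_q[G|w]\le\eta_ZL^2/8$, so $\operatorname{Var}k\le v_W+\eta_ZL^3/8$. The remainders sum to at most $\bar\eta^2L^3$. ∎

For $1\le u\le m$, define $\chi_u(z,w)=(z,w)$ if $u\le m_Z$, and $\chi_u(z,w)=w$ otherwise. A move from $A$ to $A'$ spoils the $u$-th subsequent round exactly when $\chi_u(A)\ne\chi_u(A')$.

**Lemma 3 (Coupling between blocks).** *Let $A$ be the endpoint of a random finite path, and let $E_1\subseteq\dots\subseteq E_m$ be events determined by that path. For any law $q'$, one can draw $A'\sim q'$, given the path, so that for every $u$,*

$$1-\Pr\big(E_u,\ \chi_u(A')=\chi_u(A)\big)\le q'(D_u)-\Pr(E_u,\ A\in D_u).$$

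*Here $D_u$ is a deterministic measurable set whose membership depends only on $\chi_u$.*

*Proof.* Let $P_u=\Pr(E_u,\chi_u(A)\in\cdot)$, and let $P'_u$ be the image of $q'$ under $\chi_u$. We match path mass with target mass in steps $u=1,\dots,m$. Step $u$ matches only paths in $E_u$, and only to targets with the same value of $\chi_u$.

The events increase and the maps $\chi_u$ become coarser. All mass matched before step $u$ thus lies in $E_u$ and has the same $\chi_u$-image on both sides. Call this image $\zeta$. The available images are $P_u-\zeta$ and $P'_u-\zeta$. Match their minimum, using the product of the two residual conditional laws on each fiber of $\chi_u$. The total matched image is now $P_u\wedge P'_u$.

After step $m$, couple the remaining mass arbitrarily and disintegrate with respect to the path. The left side of the claim is at most the mass of $(P'_u-P_u)_+$. Take $D_u$ to be the preimage of a positive Hahn set for $P'_u-P_u$. ∎

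*Proof of Theorem 2.* Pad the sequence with zero gains to obtain $J=\lceil T/n\rceil$ full blocks. Assume for now that $\sum_\pi\nu_\pi\le1$.

Fix a block and number its rounds $1,\dots,n$. Let $S$ be its total gain function, and put $q=q_H$ and $q'=q_{H+S}$. Let $A$ be its last configuration. Let $E_u$ be the event that no change inside the block spoils round $n+u$. Step 3 of the selector applies Lemma 3 to these objects. The law of the block's path is determined by gains already revealed, so this step uses no future information.

Call a round *locally clean* if it is clean when windows are truncated at the start of its block. Let $\mathsf{Gain}$ be the block's expected locally clean gain. Let $\mathsf{Spill}$ be the expected number of later rounds spoiled by changes inside the block or by its final move. A locally clean round that is not clean is counted in the spill of an earlier block. Hence

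$$\mathbb E[\text{clean gain}]\ge\sum_{\text{blocks}}(\mathsf{Gain}-\mathsf{Spill}).\tag{9}$$

Put $U=\sum_{u=1}^m\mathbf 1_{D_u}$ and $\rho=\sum_u\Pr(E_u,A\in D_u)$. Lemma 3 gives

$$\mathsf{Spill}\le q'U-\rho.\tag{10}$$

*A virtual continuation.* For the analysis only, append $m$ rounds with gains $\mathbf 1_{D_1},\dots,\mathbf 1_{D_m}$. Let steps 1–2 continue through all $L$ rounds, and put $G=S+U$. If round $n+u$ is locally clean, then $E_u$ holds and the current configuration has the same $\chi_u$-value as $A$. The expected locally clean gain of the extended block is therefore at most $\mathsf{Gain}+\rho$.

The starting configuration has law $q$, so the sampled array and its binary table have the same law for every $\pi$. Under this law, $\mathbb E\bar G=qG$. Conditional Jensen's inequality and the formula for an expected sample variance give

$$\mathbb EX\ge(1-1/N)v_W,\qquad\mathbb EY\ge(1-1/N)v_Z.$$

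A round that is clean for the row indices is locally clean for the deployed configurations, because $m_Z\le m_W$. The row is chosen before the column is drawn, so running $\pi$ earns at least $qG+\mathbb E\operatorname{Adv}_\pi$ in expectation. Holding earns $qG$. Put $r=\Lambda(\eta)+\bar\eta^2L^3$. By (3) and Lemma 2,

$$\mathsf{Gain}+\rho\ge qG+\tfrac12(\eta_Wv_W+\eta_Zv_Z)-\Lambda(\eta)\ge\Phi(H+S+U)-\Phi(H)-r.$$

Lemma 2 also gives $\Phi(H+S+U)\ge\Phi(H+S)+q'U$. Subtracting (10) cancels both virtual terms:

$$\mathsf{Gain}-\mathsf{Spill}\ge\Phi(H+S)-\Phi(H)-r.$$

Sum over blocks, and apply (9), (2), and the first claim of Lemma 2. The result is

$$R_T^{\rm pol}(Q)\le\frac{c_W}{\eta_W}+\frac{c_Z}{\eta_Z}+J\Lambda(\eta)+J\bar\eta^2L^3.\tag{11}$$

*Tuning.* From here, implied constants depend only on $(N,L,m_Z,m_W)$. Put $c=c_W+c_Z$. Independent fair bits have $\mathbb EX,\mathbb EY>0$, so $\Lambda(\eta)=\Omega(\bar\eta)$. The first three terms of (11) thus have a minimizer in $(0,\infty)^2$, which we use.

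These terms are a maximum, over the compact convex set of stable laws, of a function that is affine in the law and convex in $\eta$. By the minimax theorem, their minimum equals

$$\sqrt{\alpha Jn}\,B_{N,L}(c_W,c_Z)\le\sqrt{\alpha T}\,B_{N,L}(c_W,c_Z)+O(\sqrt c).$$

In particular, $J\Lambda(\eta)=O(\sqrt{Jc})$. Hence $\bar\eta=O(\sqrt{c/J})$, and the last term of (11) is $O(c)$.

It remains to check the total weight. The polyhedron of pairs $(\nu,\Lambda)$ satisfying (3) and $\nu\ge0$ contains no line, so the dual optimum is attained at a vertex. Each vertex solves one of finitely many nonsingular systems whose matrix is independent of $\eta$ and whose right side is linear in $\eta$. Thus $\sum_\pi\nu_\pi=O(\bar\eta)$. If this sum exceeds one, then $J=O(c)$ and $T=O(c)$. In that case, every selector satisfies the theorem for sufficiently large $\Gamma$. ∎

*Proof of Theorem 3.* Theorem 2 with the uniform prior gives

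$$\limsup_TV_T/\sqrt T\le\sqrt\alpha\,B_{N,L}(\log K_W,\log K_Z).\tag{12}$$

If some $K_e=1$, let its budget decrease to zero. Bounding $B_{N,L}$ by $B$ and sending $N,L\to\infty$ proves the upper bound.

For the lower bound, fix a stable law and use $J=\lfloor T/L\rfloor$ independent blocks of length $L$. In each block, draw a table and independent uniform labels $i(w),j(z,w)\in[N]$. Give $(z,w)$ the gains of row $(i(w),j(z,w))$. Assign loss one to spoiled rounds and to all leftover rounds.

Condition on the earlier blocks, the current labels, and the selector's coins. The selector then induces a rule on the current table, and each of its clean rounds is clean for that rule. By stability, its expected gain is at most $\mathbb E\bar G$ per block.

The block total of $(z,w)$ is $\bar G+\xi_w+\xi_{zw}$, where

$$\xi_w=\bar G_{i(w)}-\bar G,\qquad\xi_{zw}=G_{i(w)j(z,w)}-\bar G_{i(w)}.$$

These variables are centered and pairwise uncorrelated, with variances $\mathbb EX$ and $\mathbb EY$, respectively. Their sums over blocks, divided by $\sqrt J$, converge jointly to independent Gaussians. Bounded second moments give convergence of the expected maximum. Choosing first the best $w$ and then its best $z$ in the limit yields

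$$\liminf_TV_T/\sqrt T\ge\gamma_{K_W}\sqrt{\mathbb EX/L}+\gamma_{K_Z}\sqrt{\mathbb EY/L}.$$

Take the supremum over stable laws and over $N,L$.

Finally, compare this lower bound with (12) at $K_e=\lceil\exp(sc_e)\rceil$. Divide by $\sqrt s$ and let $s\to\infty$. Monotonicity and homogeneity give (4). ∎

### A.3 Explicit Estimates and Extensions

*Proof of Proposition 1.* *Upper estimate.* Fix a stable law. The constant rules have nonpositive expected advantages that average to zero, so each has expected advantage zero.

Let $U_t(a)$ be the conditional mean of $\sum_{r>t}g_r(a)$ given the first $t$ columns. Then $U_t(a)-U_t(a')\le m_W$ almost surely. Otherwise, holding $a'$ and moving to $a$ on the violating event would have positive advantage. For rows in the same group, the same argument gives the bound $m_Z$.

Expanding the squares shows that both $\mathbb EX$ and $\mathbb EY$ have the form

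$$\sum_t\mathbb E\big[\operatorname{Var}(g_t)+2\operatorname{Cov}(g_t,U_t)\big],$$

with between-group and within-group covariances, respectively. Fix $t$, let $b_i$ be the mean of $g_t$ in group $i$, and put $s=(N^{-1}\sum_i(2b_i-1)^2)^{1/2}$.

The within-group term is at most $(1+2m_Z)N^{-1}\sum_ib_i(1-b_i)=(1+2m_Z)(1-s^2)/4$. By Cauchy–Schwarz, the between-group term is at most $s^2/4+m_Ws/2\le(1+2m_W)s/4$. Since $s+1-s^2\le5/4$,

$$\frac{\mathbb EX}{1+2m_W}+\frac{\mathbb EY}{1+2m_Z}\le\frac{5L}{16}.$$

Another application of Cauchy–Schwarz gives the upper estimate.

*A stable process.* Fix $h\ge0$ and $\beta\in(0,1)$. Consider a Markov chain on $\{*,0,\dots,h\}$ with gain zero at $*$ and gain one elsewhere.

- From $k\ge1$, it moves to $k-1$.
- From $0$, it moves to $h$ with probability $\beta$, and otherwise to $*$.
- From $*$, it moves to $h$ with probability $\beta/(h+1)$, and otherwise stays.

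Run it for $n$ steps from $*$, then append $h$ closing gains. These are zero if the final state is $*$. If the final state is $k$, they consist of $k$ ones followed by independent Bernoulli$(\beta)$ variables.

For $0\le j\le h$, define $\psi(j,*)=0$ and

$$\psi(j,k)=\beta(h-j)+(1-\beta)(k-j)_+.$$

Let $\sigma'$ and $g'$ be the state and gain following state $\sigma$. Then

$$\mathbb E\big[g'\mathbf 1\{j=0\}-\beta+\psi((j-1)_+,\sigma')\ \big|\ \sigma\big]\le\psi(j,\sigma).\tag{13}$$

Indeed, substitution gives equality for $\sigma\ne*$. For $\sigma=*$, the left side equals $-\beta j/(h+1)$. In particular, equality always holds when $j=0$.

Take independent copies of this process and a rule that earns nothing for $h$ rounds after each change of copy. Let $\sigma$ be the state of its current copy and $j$ the number of upcoming rounds already spoiled. A change resets $j$ to $h$, where $\psi=0$, so it cannot increase $\psi$.

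By (13), the collected gain minus $\beta t$, plus $\psi(j,\sigma)$, is a supermartingale starting at zero. Holding through the closing columns earns $\psi(j,\sigma)$ in expectation, and a change after round $n$ forfeits all remaining gain. Every rule thus earns at most $\beta n$ in expectation, with equality for constant rules. The law is stable.

For a single copy, the process in the last paragraph is a martingale. The chain's stationary masses are $1-\beta$ at $*$ and $\beta/(h+1)$ at each other state. The increment variance is $\beta(h+1-\beta)$ at $*$, $(h+1)^2\beta(1-\beta)$ at $0$, and zero elsewhere. The centered total gain differs from this martingale by a bounded amount, so its variance is

$$n\beta(1-\beta)(1+h+h\beta)+o(n).$$

*Lower estimate.* Use one copy per group with $h=m_W$ for a fraction $\theta$ of the columns. For the remaining columns, use one new copy per row with $h=m_Z$. Choose the optimal $\beta$ in each part.

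An independent concatenation of stable laws is stable, since truncating windows at the join can only increase clean gain. The quantities $\mathbb EX$ and $\mathbb EY$ add, since all rows have equal expected totals. Letting $L,N\to\infty$ gives

$$B\ge\sqrt{\theta\,\underline\kappa_{m_W}c_W/2}+\sqrt{(1-\theta)\,\underline\kappa_{m_Z}c_Z/2}.$$

Maximizing over $\theta$ proves the lower estimate.

*Equal horizons.* In this case $V_T(K_W,K_Z)=V_T(K_WK_Z,1)$. Theorem 3, scaled as at the end of its proof, gives $B(c_W,c_Z)=B(c_W+c_Z,0)$. Homogeneity yields the stated form with $\kappa_m=2B(1,0)^2$. The lower estimate gives $\kappa_m\ge\underline\kappa_m$. Comparing Theorem 1 with the lower bound of Theorem 3 gives $\kappa_m\le1+20m/11$. ∎

*Proof of Corollary 1.* Choose $N,L$ with $\sqrt\alpha\le1+\varepsilon$. Simulate the selector of Theorem 2 for each pair of positive integer budgets $(k,l)$. This requires only diagonal feedback.Condition on the simulations' coins. Treat each pair as a candidate whose diagonal loss is one minus its simulated clean gain in that round. Give loss one to a round if the candidate has changed within its last $m+1$ choices. These losses satisfy Assumptions 1–2. They also dominate the actual losses of deploying the selected simulation's configuration.

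Apply (1) with prior $1/[k(k+1)l(l+1)]$ and $\eta=T^{-1/2}$. Against $k=\lfloor C_W\rfloor+1$ and $l=\lfloor C_Z\rfloor+1$, the additional regret is $O\big(\sqrt T\,(m+\log(2+C_Q))\big)$. Average over the simulations and use $B(k,l)\le B(C_W,C_Z)+B(1,1)$. ∎

## B Limitations

We characterize $B$ exactly but do not find a closed form for $m\ge1$. In particular, whether $\kappa_m=\underline\kappa_m$ remains open. The programs in Definition 1 are very large, and we give no useful bound on $\Gamma$, so the block selector is a statistical construction. The selector of Theorem 1 needs only $O(K)$ time per round for $K$ candidates, but its remainder can outweigh the improvement over (1) at short horizons.

Optimality is asymptotic, with $T$ growing before the candidate counts. All guarantees concern expected regret with known influence horizons and full diagonal feedback. We report no experiments.
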